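# The Price of Overfitting for the Minimum $\ell_q$-norm Interpolant with Correlated Gaussian Features via Lewis Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove matching upper and lower bounds on the excess risk of the minimum $\ell_q$-norm interpolant, $1<q<\infty$, for $N$ Gaussian observations in dimension $p>N$ with an arbitrary covariance matrix. Relative to the noise level and capped at one, the risk is of order $D/N$, where $D$ is computed from a ridge version of the Lewis weights. The bounds hold up to a signal term and a deviation term of order $1/N$. For signals obeying the conditions of Adamczak, Lecué, Shang and Strzelecka, this identifies the weakest condition that can replace their Dvoretzky–Milman hypothesis in the Gaussian case.

We then characterize the spectra for which fitting pure noise is benign in some eigenbasis, and those for which it is benign in every eigenbasis. If $q\ne2$ and $p/N\to\infty$, the spectrum $j^{-\alpha}$ is benign in every basis exactly when $\alpha<\min\{1,2/q'\}$, and in some basis for every $\alpha$. For $\alpha>1$, the best rate over all bases is $(N/p)^{|1-2/q|/(2\alpha-1)}$, provided this is large compared with $1/N$.

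## 1 Introduction

An estimator that fits noisy labels exactly may still predict well. For minimum Euclidean norm interpolation of Gaussian data, the price of fitting the noise depends only on the eigenvalues of the covariance matrix. The $\ell_q$-norm singles out a coordinate system, so the eigenvectors matter too. This paper determines by how much.

Let $\mathbb X$ have $N$ independent rows with law $\mathcal N(0,\Sigma)$, where $\Sigma$ is a positive definite $p\times p$ matrix and $p>N$. The noise vector $\xi\in\mathbb R^N\setminus\{0\}$ is deterministic or independent of $\mathbb X$. We study
$$
\hat\beta=\operatorname{argmin}\{\|\beta\|_q:\ \mathbb X\beta=\mathbb X\beta^*+\xi\},\qquad 
\mathcal E=\frac{\|\Sigma^{1/2}(\hat\beta-\beta^*)\|_2^2}{\hat\sigma^2},\qquad \hat\sigma^2=\frac{\|\xi\|_2^2}{N}.
$$
A sequence of problems with fixed $q$ is *benign* if $\mathcal E\to0$ in probability as $N\to\infty$.

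**Literature review.** For $q=2$, matching bounds are known for every covariance [BLLT20, TB23]; see also [CM24]. For general norms and Gaussian designs, [KZSS21] gives sufficient conditions for benign overfitting. Sharp $\ell_q$ rates for isotropic designs and $q\le 2$ are proved in [DRSY22, KB26]. Sufficient conditions for independent sub-Gaussian features are given in [BS26].

Our starting point is [ALSS26], which uses a feature space decomposition. A small set $J$ of coordinates estimates the signal, and the others absorb the noise. If $N$ is at most a small multiple of the Dvoretzky dimension $d_*$ of the second block, the price of absorption is at most of order $N/d_*$. For independent coordinates, $d_*$ improves to an effective rank $R_*$. For diagonal matrices with spectrum $j^{-\alpha}$, the resulting conditions require $\alpha\le2/q'$.

These are upper bounds. They leave open the true price for correlated features, and whether $2/q'$ is a barrier for the spectrum or only for diagonal matrices.

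**Lewis weights.** Lewis [Lew78] attached a canonical Euclidean structure to every finite-dimensional subspace of $L_r$; see [CP15] for the formulation through leverage scores. We use the same fixed-point equation with ridge leverage scores [AM15]. The resulting weights reduce the $\ell_q$ problem to a Euclidean one, up to constants.

**Our contributions.**

*Matching bounds for every covariance.* Theorem 2.1 determines the order of $\min\{1,\mathcal E\}$, up to a signal term and a deviation term. It requires no splitting and no Dvoretzky–Milman condition.

*What the spectrum decides.* Theorem 2.3 gives necessary and sufficient spectral conditions for benign fitting of pure noise in some basis, and in every basis.

*The best rate over all bases.* For spectra $j^{-\alpha}$ with $\alpha>1$, Theorem 2.4 gives a lower bound valid in every basis and an explicit covariance attaining it.

All our results concern Gaussian designs. These satisfy the convex concentration assumption of [ALSS26], and its other two design assumptions when $\Sigma$ is diagonal. Our lower bounds therefore limit any improvement of that paper. We do not optimize the dependence on the signal.

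**Structure of the paper.** Section 2 states the results. Section 3 analyzes a denoising problem, and Section 4 transfers that analysis to $\hat\beta$. Section 5 contains the deterministic estimates and the constructions.

**Notation.** Put
$$r=q'=\frac q{q-1},\qquad \gamma=1-\frac2q=\frac2r-1 .$$
The Euclidean norm is $|\cdot|$, and $P_F$ is the orthogonal projection onto $F$. The columns of $\Sigma^{1/2}$ are $a_1,\dots,a_p$. We use the dual pair of norms
$$\|\theta\|=\|\Sigma^{-1/2}\theta\|_q,\qquad \|u\|_*=\Big(\sum_j|\langle a_j,u\rangle|^r\Big)^{1/r}.$$
The vector $g\in\mathbb R^p$ and the scalar $Z$ are standard Gaussian, and $\ell_*(S)=\mathbb E\sup_{h\in S}\langle g,h\rangle$. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $q$.

## 2 Main results

For a probability vector $w\in\mathbb R^p$ with positive entries and a number $\ell>0$, set
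$$
\Sigma_w=\big(w_i^{-\gamma/2}\Sigma_{ij}w_j^{-\gamma/2}\big)_{i,j},\qquad 
\widehat K=\Sigma_w\Big(\Sigma_w+\frac{\ell^2}{N}I\Big)^{-1}.
$$
We call $(w,\ell)$ a *Lewis pair* if
$$\widehat K_{jj}=Nw_j\quad\text{for all }j\le p.\tag{2.1}$$
Such a pair always exists (Lemma 3.1), and we fix any one. Define
$$
D=\operatorname{Tr}\widehat K^2,\qquad 
\delta=\min_{\beta\in\mathbb R^p}\Big\{\frac{\ell\|\beta\|_q}{\hat\sigma\sqrt N}+\frac{|\Sigma^{1/2}(\beta^*-\beta)|^2}{\hat\sigma^2}\Big\}.
$$
Since $\operatorname{Tr}\widehat K=N$, we have $N^2/p\le D\le N$. For $q=2$ the reweighting disappears, and $D$ is the familiar variance quantity of ridgeless regression.

**Theorem 2.1.** *Let $1<q<\infty$. For every $\Sigma$, $\beta^*$ and $x\ge1$, with probability at least $1-Ce^{-x}$,*
$$
c\,\frac DN-C\Big(\delta+\frac xN\Big)\ \le\ \min\{1,\mathcal E\}\ \le\ C\Big(\frac DN+\delta+\frac xN\Big).
$$

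### 2.1 Necessary and sufficient conditions for benign overfitting

For a subspace $F\subset\mathbb R^p$ let
$$L(F)=\Big(\sum_j|P_Fa_j|^r\Big)^{1/r}\asymp\ell_*(P_F\Sigma^{1/2}B_q^p).$$

**Corollary 2.2.** *Along a sequence of problems with $\delta\to0$ in probability, the following are equivalent.*

1. *The sequence is benign.*
2. *$D/N\to0$.*
3. *There are subspaces $F$ of codimension $o(N)$ such that $\max\{L(H):H\subset F,\ \dim H\le N\}=o(L(F))$.*

### 2.2 Comparison with the literature

Consider a splitting as in [ALSS26], so that $\Sigma=\Sigma_J\oplus\Sigma_{J^c}$. Put $F=\mathbb R^{J^c}$ and $\ell_*=\ell_*(\Sigma_{J^c}^{1/2}B_q^p)$. If $|J|\le N/2$, Lemma 5.1(i) gives $\ell\le C\ell_*$. When $\hat\sigma$ stays bounded away from zero, $\delta\to0$ therefore follows from the first three conditions of [ALSS26, Corollary 2.4]:
$$|J|/N\to0,\qquad \ell_*\|\beta^*_J\|_q/\sqrt N\to0,\qquad |\Sigma_{J^c}^{1/2}\beta^*_{J^c}|\to0 .$$
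Given these, the remaining hypotheses on $d_*$ can be replaced by $D/N\to0$, and by nothing weaker. The condition $N/d_*\to0$ is a special case of item 3, because $L(H)\le C\sqrt{N/d_*}\,L(F)$ whenever $H\subset F$ and $\dim H\le N$.

For $\Sigma=\operatorname{diag}(\sigma_j)$, we show in Section 5 that
$$
\frac DN\asymp\min\Big\{1,\ \min_{J\subsetneq[p]}\Big(\frac{|J|}N+\frac N{R_*(J)}\Big)\Big\},\qquad R_*(J)=\frac{\big(\sum_{j\notin J}\sigma_j^{r/2}\big)^2}{\sum_{j\notin J}\sigma_j^{r}}.\tag{2.2}
$$
So the effective rank of [ALSS26, Theorem 3.1] is the right one for diagonal matrices, once the splitting is optimized.

### 2.3 Covariance profiles in an arbitrary basis

In this subsection $\beta^*=0$. For each $N$, fix $p>N$ and a spectrum $\sigma_1\ge\dots\ge\sigma_p>0$. The spectra are *benign in some basis* if some sequence of covariance matrices with these spectra is benign. They are *benign in every basis* if all such sequences are.

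For $\varepsilon\in(0,1)$ put $k=\lceil\varepsilon N\rceil$ and $m=\lceil N/\varepsilon\rceil$. Let $\rho^+(\varepsilon)$ and $\rho^-(\varepsilon)$ be the larger and the smaller of
$$
\Big(\frac pN\Big)^{\gamma}\ \frac{\sum_{j>m}\sigma_j}{N\sigma_k}\qquad\text{and}\qquad p^{-\gamma}\ \frac{\big(\sum_{j>m}\sigma_j^{r/2}\big)^{2/r}}{N\sigma_k}.
$$
The two numbers coincide when $q=2$.

**Theorem 2.3.** *The spectra are benign in some basis if and only if $\rho^+(\varepsilon)\to\infty$ for every $\varepsilon\in(0,1)$. They are benign in every basis if and only if $\rho^-(\varepsilon)\to\infty$ for every $\varepsilon\in(0,1)$.*

**Examples.** Let $q\ne2$ and $p/N\to\infty$. Evaluating the sums gives the following.

- For $\sigma_j=j^{-\alpha}$ with $\alpha\ge0$, we have $\rho^+(\varepsilon)\ge c_{\varepsilon,\alpha}(p/N)^{|\gamma|}$ eventually. Every power law is thus benign in some basis.
- The same spectrum is benign in every basis if and only if $\alpha<\min\{1,2/q'\}$.
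- The spectrum $\sigma_j=e^{-j}$ is benign in some basis if and only if $(\log p)/N\to\infty$.

For summable power laws we also find the optimal rate.

**Theorem 2.4.** *Let $\sigma_j=j^{-\alpha}$ with $\alpha>1$, let $\beta^*=0$, and put*
$$t=(N/p)^{|1-2/q|/(2\alpha-1)}.$$
*There are $c,C$ depending only on $q$ and $\alpha$ such that the following holds.*

1. *For every $\Sigma$ with this spectrum, $\mathcal E\ge ct$ with probability at least $1-Ce^{-cNt}$.*
2. *For some $\Sigma$ with this spectrum, $\min\{1,\mathcal E\}\le Ct$ with probability at least $1-Ce^{-cNt}$.*

### 2.4 Overview of the proof of Theorem 2.1

Gaussian comparison relates interpolation to a denoising problem with $N$ degrees of freedom. This is a standard use of [TOH15], and its formulation through local widths follows the idea of [ZKSS21]. We prove the version we need in Section 4.

The new step is to show that the variance $V$ of the denoising problem is of order $D$. In the Lewis position, the normalized features satisfy the hypothesis of the Brascamp–Lieb inequality, which takes the place of independence and yields $V\le CD$. For the converse, we compare the random Hessian of the penalty with its Lewis counterpart, using the operator monotonicity of $t/(1+t)$.

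## 3 Control of the denoising problem

### 3.1 The Lewis position

Given $(w,\ell)$, define
$$
\nu=N\ell^{-r},\qquad \tau_j=Nw_j,\qquad \Delta_j=N\ell^{-2}w_j^{-\gamma},\qquad M=\sum_j\Delta_ja_ja_j^\top,
$$
$$
B=(I+M)^{-1/2},\qquad K=I-B^2,\qquad b_j=Ba_j/|Ba_j| .
$$

**Lemma 3.1.** *A Lewis pair exists. For any Lewis pair, $K$ and $\widehat K$ have the same eigenvalues, and*
$$
|Ba_j|=\ell w_j^{1/r},\qquad \tau_j=\nu|Ba_j|^r=\Delta_j|Ba_j|^2\le1,\qquad \sum_j\tau_jb_jb_j^\top=K\preceq I.\tag{3.1}
$$

*Proof.* With $A=\operatorname{diag}(\Delta_j)^{1/2}\Sigma^{1/2}$ we have $M=A^\top A$ and $\widehat K=AB^2A^\top$, while $K=BMB$. Hence the spectra agree and $\widehat K_{jj}=\Delta_j|Ba_j|^2$. So (2.1) is equivalent to the first identity in (3.1), and the others follow.

For existence, take any $\nu\ge0$ and minimize
$$\frac\nu r\sum_j|Ba_j|^r+\frac12\operatorname{Tr}B^2-\log\det B$$
over positive definite $B$. The function is strictly convex and coercive, so its minimizer $B_\nu$ is unique and continuous in $\nu$. Differentiating with respect to $B^2$ gives
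$$B_\nu^{-2}=I+\nu\sum_j|B_\nu a_j|^{r-2}a_ja_j^\top,\qquad\text{hence}\qquad \nu\sum_j|B_\nu a_j|^r=p-\operatorname{Tr}B_\nu^2 .$$
The last quantity vanishes at $\nu=0$. It is at most $p$, which forces $B_\nu\to0$ as $\nu\to\infty$, so it tends to $p$. Choose $\nu$ at which it equals $N$. Then $\ell=(N/\nu)^{1/r}$ and $w_j=(|B_\nu a_j|/\ell)^r$ form a Lewis pair. ∎

We use the geometric Brascamp–Lieb inequality [Bal89] in Gaussian form. If unit vectors $b_j$ and weights $\tau_j>0$ satisfy $\sum_j\tau_jb_jb_j^\top\preceq I$, then for nonnegative measurable $f_j$,
$$\mathbb E\prod_jf_j(\langle b_j,g\rangle)^{\tau_j}\le\prod_j\big(\mathbb Ef_j(Z)\big)^{\tau_j}.\tag{3.2}$$
The usual statement assumes that the sum equals $I$. To obtain (3.2), complete the sum and attach the function $1$ to each added vector.

Let $P$ be the spectral projection of $K$ on $[1/2,1)$, and let $k_0$ be its rank. We will use
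$$
k_0\le\min\{4D,2N\},\qquad |(I-P)h|^2\le2|Bh|^2,\qquad \mathbb E|(I-B)g|^2\le D.\tag{3.3}
$$
The last bound holds because $0\preceq I-B\preceq K$.

### 3.2 A stability inequality

In this section, $y_j$, $g_j$ and $h_j$ denote the inner products of $y$, $g$ and $h$ with $b_j$. Put
$$
\phi(y)=\frac1r\sum_j\tau_j|y_j|^r=\frac\nu r\|By\|_*^r,\qquad \pi_j=\tau_j\langle Kb_j,b_j\rangle .
$$
Then $\pi_j\le\tau_j$ and $\sum_j\pi_j=D$. Although $\mathbb E\phi(g)$ is of order $N$, the next lemma shows that a penalized perturbation of $g$ gains only $O(D)$.

**Lemma 3.2.** *For every $\varepsilon>0$,*
$$
\mathbb E\sup_{y}\Big[\phi(g)-\phi(y)+\frac1{4r}\sum_j\pi_j|y_j|^r-\varepsilon|B(y-g)|^2\Big]\le C_{q,\varepsilon}D .
$$

*Proof.* Let $\psi(t)=\operatorname{sign}(t)|t|^{r-1}$ and $z=\nabla\phi(g)=\sum_j\tau_j\psi(g_j)b_j$. Since $\psi(Z)$ is centered, its Hermite expansion gives $|\mathbb E\psi(g_i)\psi(g_j)|\le|\langle b_i,b_j\rangle|\,\mathbb E\psi(Z)^2$. Therefore
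$$\mathbb E|z|^2\le C\sum_{i,j}\tau_i\tau_j\langle b_i,b_j\rangle^2=CD.\tag{3.4}$$
Let $Y(a,\eta)=|a|^r/r+|\eta|^q/q-a\eta$. By Young's inequality, $Y\ge0$ and $Y(a,\eta)\ge|a|^r/(2r)-C|\eta|^q$. Thus, for any numbers $\eta_j$,
$$\sum_j\tau_jY(y_j,\eta_j)\ge\frac1{2r}\sum_j\pi_j|y_j|^r-C\sum_j\pi_j|\eta_j|^q.\tag{3.5}$$
Write $h=y-g$.

**Case $r\le2$.** Put $t_j=\langle b_j,K^{-1}Pz\rangle$ and $\eta_j=\psi(g_j)-t_j$. Then $\sum_j\tau_j\eta_jb_j=(I-P)z$, so
$$\phi(g)-\phi(y)=\sum_j\tau_jY(g_j,\eta_j)-\sum_j\tau_jY(y_j,\eta_j)-\langle(I-P)z,h\rangle.\tag{3.6}$$
By (3.3), the inner product is at most $\varepsilon|Bh|^2+|z|^2/(2\varepsilon)$ in absolute value.

Let $\varrho_j^2=\langle b_j,K^{-1}Pb_j\rangle$, so that $\varrho_j^2\le2$ and $\sum_j\tau_j\varrho_j^2=k_0$. We can write $t_j=\sum_i\tau_ic_i\psi(g_i)$, where $c_i=\langle b_i,K^{-1}Pb_j\rangle$ and $\sum_i\tau_ic_i^2=\varrho_j^2$. The variable $\psi(Z)$ is symmetric and sub-Gaussian, so (3.2) gives $\mathbb Ee^{\lambda t_j}\le e^{C\lambda^2\varrho_j^2}$ for all real $\lambda$.

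Since $q\ge2$, Taylor's formula in the second variable gives
$$Y(g_j,\eta_j)\le C\big(|\psi(g_j)|^{q-2}t_j^2+|t_j|^q\big).$$
By Cauchy–Schwarz, $\mathbb EY(g_j,\eta_j)\le C\varrho_j^2$. Also $\mathbb E|\eta_j|^q\le C$. The claim follows from (3.3)–(3.6).

**Case $r>2$.** Let $\omega$ satisfy $\omega''(t)=\min\{1,|t|^{r-2}\}$, and put
$$\Omega(a,t)=\omega(a+t)-\omega(a)-\omega'(a)t,\qquad \Lambda(h)=\sum_j\tau_j\Omega(g_j,h_j).$$
The function $\Lambda$ is convex and $0\le\Lambda(h)\le|h|^2/2$. Comparing second derivatives gives
$$\Lambda(h)\le\sum_j\tau_jY(y_j,\psi(g_j))=\phi(y)-\phi(g)-\langle z,h\rangle.\tag{3.7}$$

If $|t|\ge8$, then $\Omega(a,t)\ge t^2/2-2|t|\ge t^2/4$ for all $a$. If $|t|\le8$ and $|a|\ge9$, then $\Omega(a,t)=t^2/2$. Hence $\mathbb Ee^{-\Omega(Z,t)}\le e^{-c_0t^2}$ for all $t$, with an absolute constant $c_0$. By (3.2),
$$\mathbb Ee^{-\Lambda(h)}\le e^{-c_0|h|^2/2}\qquad\text{for }h\in\operatorname{Range}P .$$
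Let $\mathcal L$ be the lattice generated by an orthonormal basis of $\operatorname{Range}P$, and put
$$\Theta=\log\sum_{h'\in\mathcal L}\exp\big(c_0|h'|^2/4-\Lambda(h')\big)\ge0.$$
Jensen's inequality gives $\mathbb E\Theta\le Ck_0$.

For arbitrary $h$, let $h'\in\mathcal L$ be nearest to $Ph/2$. Then $|2h'-h|^2\le k_0+2|Bh|^2$. By convexity,
$$\frac{c_0}4|h'|^2\le\Theta+\Lambda(h')\le\Theta+\frac12\Lambda(h)+\frac14|2h'-h|^2 .$$
It follows that $|h|^2\le C(\Lambda(h)+|Bh|^2+\Theta+k_0)$, and so
$$|\langle z,h\rangle|\le\tfrac12\Lambda(h)+\varepsilon|Bh|^2+\Theta+k_0+C_\varepsilon|z|^2 .$$
Insert this in (3.7). One half of $\sum_j\tau_jY(y_j,\psi(g_j))$ absorbs $\Lambda(h)/2$. Apply (3.5) to the other half, and conclude with (3.3) and (3.4). ∎

### 3.3 The variance at a fixed penalty

For $s>0$ define
$$
u_s=\operatorname*{argmin}_u\Big\{\frac12|g-u|^2+\frac{s\nu}r\|u\|_*^r\Big\},\qquad v_s=g-u_s,\qquad V_s=\mathbb E|v_s|^2 .
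$$
We recall the standard properties of this proximal map. The vector $v_s$ is the gradient of the penalty at $u_s$. It is also the gradient in $g$ of the minimal value, which is a convex function of $g$. The map $g\mapsto v_s$ is $1$-Lipschitz, and $|v_s|$ is nondecreasing in $s$.

**Proposition 3.3.** *With constants depending only on $q$ and $s$,*
$$cD\le V_s\le CD,\qquad \mathbb E\phi(B^{-1}u_s)\ge\mathbb E\phi(g)-CD.$$

*Proof.* Write $u=u_s$, $v=v_s$ and $y=B^{-1}u$.

*Step 1: upper bounds.* Comparing $u$ with $Bg$ gives
$$\tfrac12|v|^2\le\tfrac12|(I-B)g|^2+s(\phi(g)-\phi(y)).$$
Also $B(y-g)=(I-B)g-v$. Lemma 3.2 with $\varepsilon=1/(8s)$ and (3.3) yield
$$V_s+\sum_j\pi_j\mathbb E|y_j|^r\le CD.\tag{3.8}$$
A second application of Lemma 3.2 gives the bound on $\mathbb E\phi(y)$.

*Step 2: many $y_j$ are of order one.* For the lower bound we may assume $V_s\le D/32$. Let $\mathcal J$ be the Jacobian of $v$ as a function of $g$. Gaussian integration by parts gives $\bar{\mathcal J}:=\mathbb E\mathcal J=\mathbb E[vg^\top]$. By Bessel's inequality,
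$$\operatorname{Tr}\bar{\mathcal J}^2\le V_s.\tag{3.9}$$
Let $E$ be spanned by the eigenvectors of $\bar{\mathcal J}$ with eigenvalue above $1/2$. Then $\dim E\le4V_s$. Since $y_j=\langle a_j,u\rangle/|Ba_j|$ and $B$ is a contraction,
$$|\mathbb E[y_jg]|=\frac{|(I-\bar{\mathcal J})a_j|}{|Ba_j|}\ge\frac{\operatorname{dist}(a_j,E)}{2|Ba_j|}\ge\frac12\operatorname{dist}(b_j,BE).$$
Moreover $\sum_j\tau_j|P_{BE}b_j|^2\le\dim E\le D/8$. So the indices with $\operatorname{dist}(b_j,BE)<1/2$ have $\pi$-mass at most $D/6$. By (3.8) and Markov's inequality, there is a set of indices of $\pi$-mass at least $D/2$ on which
$$|\mathbb E[y_jg]|\ge1/4\qquad\text{and}\qquad\mathbb E|y_j|^r\le C.$$

For such $j$, some standard Gaussian variable $Z$ satisfies $\mathbb E[y_jZ]\ge1/4$. By Hölder's inequality, any event $\mathcal A$ contributes at most $C\,\mathbb P(\mathcal A)^{1/(2q)}$ to this expectation. Hence $\{|y_j|>C'\}$ contributes at most $1/16$ for a large constant $C'$. The event $\{|y_j|<1/16\}$ also contributes at most $1/16$. The remaining event therefore has probability at least $c$. Setting $\chi_j=\mathbf 1\{1/16\le|y_j|\le C'\}$ for all $j$, we obtain
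$$\mathbb E\sum_j\pi_j\chi_j\ge cD.\tag{3.10}$$

*Step 3: comparison of Hessians.* Almost surely no $y_j$ vanishes. Indeed, $g$ equals $u$ plus the gradient of the penalty at $u$. The union of the hyperplanes $a_j^\perp$ splits into finitely many relatively open cones of dimension less than $p$, and this map is smooth on each of them.

Thus $\mathcal J=\varphi(H)$ almost surely, where $\varphi(t)=t/(1+t)$ and
$$H=s(r-1)\sum_j|y_j|^{r-2}\Delta_ja_ja_j^\top.$$
Let $H_0=\sum_j\chi_j\Delta_ja_ja_j^\top$. Then $H_0\preceq M$, and $H\succeq cH_0$ for some $c\le1$. Since $\varphi$ is operator monotone,
$$\mathcal J\succeq c\,\varphi(H_0),\qquad K=\varphi(M)\succeq\varphi(H_0).$$
Also $\varphi(H_0)=H_0^{1/2}(I+H_0)^{-1}H_0^{1/2}\succeq H_0^{1/2}B^2H_0^{1/2}$. Consequently
$$
\operatorname{Tr}(K\mathcal J)\ge c\operatorname{Tr}\big[\varphi(H_0)^2\big]\ge c\operatorname{Tr}\big[(BH_0B)^2\big]\ge\frac cD\big[\operatorname{Tr}(KBH_0B)\big]^2=\frac cD\Big(\sum_j\pi_j\chi_j\Big)^2 .
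$$
Take expectations. By (3.10) and (3.9), $cD\le\operatorname{Tr}(K\bar{\mathcal J})\le\sqrt{DV_s}$. ∎

### 3.4 Choice of the penalty

The function
$$f(s)=\mathbb E\langle g,v_s\rangle=V_s+sr\,\mathbb E\phi(B^{-1}u_s)$$
is continuous, with limits $0$ at zero and $p$ at infinity. Let $s_*$ be the smallest solution of $f(s)=N$, and put $V=V_{s_*}\le N$.

**Proposition 3.4.** *We have $V\asymp D$.*

*Proof.* Let $\mu=\mathbb E|Z|^r$, so that $r\,\mathbb E\phi(g)=\mu N$. Proposition 3.3 gives $f(2/\mu)\ge2N-CD$. If $CD\le N$, then $s_*\le2/\mu$ and $V\le V_{2/\mu}\le C'D$. Otherwise $V\le N\le CD$.

If $s_*\ge1/(2\mu)$, then $V\ge V_{1/(2\mu)}\ge cD$. Suppose instead that $s_*<1/(2\mu)$. Convexity of the penalty gives
$$s\phi(B^{-1}u_s)\le s\phi(g)+\langle v_s,u_s-Bg\rangle\le s\phi(g)+|v_s|\,|(I-B)g| .$$
Hence $N\le V+N/2+r\sqrt{VD}$. Since $V,D\le N$, this implies $V\ge cN\ge cD$. ∎

## 4 Proof of Theorem 2.1

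Condition on $\xi$ and rescale $(\beta^*,\xi)$ so that $|\xi|=N$. Write $\mathbb X=\mathbb G\Sigma^{1/2}$ and $\theta^*=\Sigma^{1/2}\beta^*$. Call $h$ a *solution* if $\mathbb Gh=\xi$. The vector $\hat h=\Sigma^{1/2}(\hat\beta-\beta^*)$ minimizes $\|\theta^*+h\|$ among solutions, and $\mathcal E=|\hat h|^2/N$.

### 4.1 Local widths and Gaussian comparison

The function
$$W(m,t)=\ell_*\big(\{\theta:\|\theta\|\le m,\ |\theta|\le t\}\big)$$
is continuous, nondecreasing, concave and positively homogeneous on $\mathbb R_+^2$. From now on $u=u_{s_*}$, $v=v_{s_*}$ and $\bar\ell=\mathbb E\|u\|_*$.

**Lemma 4.1.** *For all $m,t\ge0$,*
$$W(m,t)\le\min\big\{\bar\ell m+t\sqrt V,\ \ C\ell m+t\sqrt N\big\}.\tag{4.1}$$
*There is a constant $C_1$ such that, with $m_1=(N-V+C_1\sqrt V)/\bar\ell$,*
$$W(m_1,3\sqrt V)\ge N-C_1\sqrt V.\tag{4.2}$$

*Proof.* For (4.1), use the decompositions $g=u+v$ and $g=Bg+(I-B)g$, together with (3.1) and (3.3).

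For (4.2), put $\kappa=s_*\nu$ and $\Pi=\langle u,v\rangle=\kappa\|u\|_*^r$. Then $\mathbb E\Pi=N-V$ and $\|v\|=\kappa^{1/r}\Pi^{1/q}$. By Jensen's inequality,
$$\bar\ell\,\|v\|\le(N-V)^{1/r}\Pi^{1/q}\le\max\{N-V,\Pi\}.$$
As functions of $g$, the quantities $|v|^2/2+\Pi/r$ and $|v|^2$ have gradients $v$ and $2\mathcal Jv$. By the Gaussian Poincaré inequality, $\Pi$ and $\langle g,v\rangle=|v|^2+\Pi$ have variance at most $CV$. So with probability above $1/2$,
$$|v|\le3\sqrt V,\qquad \bar\ell\|v\|\le N-V+C\sqrt V,\qquad\langle g,v\rangle\ge N-C\sqrt V .$$
For $C_1\ge C$, the supremum defining $W(m_1,3\sqrt V)$ thus has median at least $N-C\sqrt V$. It is $3\sqrt V$-Lipschitz in $g$, so its mean and median differ by at most $3\sqrt V$. ∎

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. Let $S$ be a deterministic compact subset of $\{|h|\le t\}$, and let $x\ge1$. Each statement holds with probability at least $1-Ce^{-x}$.*

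- *(a) If $S$ is convex and $\ell_*(S)\ge N+t^2/2+C_0t\sqrt x$, then $S$ contains a solution.*
- *(b) If $\ell_*(S)<N-C_0t\sqrt x$, then $S$ contains no solution.*
- *(c) If $S\subset\{|h|=t\}$, $t^2\le N$ and $\ell_*(S)<N+t^2/3-C_0t\sqrt x$, then $S$ contains no solution.*

*Proof.* Let $g'\in\mathbb R^N$ be standard Gaussian and independent of $g$. Put
$$\Phi=\min_{h\in S}\max_{|\lambda|\le1}\langle\lambda,\mathbb Gh-\xi\rangle,\qquad \Phi'=\min_{h\in S}\Big(\big||h|g'-\xi\big|-\langle g,h\rangle\Big)_+ .$$
The Gaussian min-max theorem [TOH15] gives $\mathbb P(\Phi<\eta)\le2\mathbb P(\Phi'\le\eta)$ for every $\eta$. For convex $S$ it also gives $\mathbb P(\Phi>\eta)\le2\mathbb P(\Phi'\ge\eta)$.

Split $g'$ into its components along $\xi$ and orthogonal to $\xi$. By Gaussian concentration, with probability at least $1-Ce^{-x}$,
$$\Big||sg'-\xi|-\sqrt{N^2+Ns^2}\Big|\le Cs\sqrt x\ \ \text{for all }s\ge0,\qquad \Big|\sup_{h\in S}\langle g,h\rangle-\ell_*(S)\Big|\le Ct\sqrt x .$$
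The square root lies between $N$ and $N+s^2/2$, and is at least $N+s^2/3$ when $s^2\le N$. On this event, $\Phi'=0$ in case (a), and $\Phi'$ exceeds a fixed positive number in cases (b) and (c). Let $\eta\downarrow0$. ∎

To handle the signal, take a minimizer $\beta$ in the definition of $\delta$ and put
$$a=\|\beta\|_q\le\delta N/\ell,\qquad b=|\Sigma^{1/2}(\beta^*-\beta)|\le\sqrt{\delta N}.$$
Let $S(m,t)=\{h:\|\theta^*+h\|\le m,\ |h|\le t\}$. Translating by $\Sigma^{1/2}(\beta^*-\beta)$ shows that
$$\ell_*(S(m+a,t+b))\ge W(m,t),\qquad \ell_*(S(m,t))\le W(m+a,t+b).\tag{4.3}$$
By Proposition 3.4, it suffices to prove the theorem with $V$ in place of $D$.

### 4.2 The upper bound

Put $R^2=V+x+\delta N\ge1$. We may assume that $R^2/N$ is below a small constant, since otherwise the bound is trivial.

Let $\lambda=1+C_2R^2/N\le2$ and $m=\lambda m_1+a$. By (4.2) and (4.3),
$$\ell_*(S(m,7R))\ge\lambda(N-C_1R)\ge N+(C_2-2C_1)R^2 .$$
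Take $C_2=2C_1+25+7C_0$. Lemma 4.2(a) gives a solution $h_0\in S(m,7R)$, and so $\|\theta^*+\hat h\|\le m$.

The second bound in (4.1) and (4.2) give $\ell m_1\ge cN$. Hence $a\le C\delta m_1$, and $\bar\ell(m+a)\le N+CR^2$. For a large constant $C_3>7$, the first bound in (4.1) gives
$$\ell_*(S(m,C_3R))\le N+CR^2+(C_3+1)R^2<N+C_3^2R^2/3-C_0C_3R^2 .$$
By Lemma 4.2(c), no solution satisfies both $\|\theta^*+h\|\le m$ and $|h|=C_3R$. The segment from $h_0$ to $\hat h$ consists of solutions with $\|\theta^*+h\|\le m$. Therefore $|\hat h|<C_3R$.

### 4.3 The lower bound

The idea is to show that any solution of small Euclidean norm is beaten by another solution.

Fix $\varepsilon=1/200$ and put $t_0=\varepsilon^2\sqrt V$. We may assume $x+\delta N\le\eta V$ for a small constant $\eta$, since otherwise the claimed lower bound is nonpositive. For $\eta$ small enough,
$$b\le t_0/2,\qquad C_1\sqrt V\le\varepsilon^2V,\qquad 9C_0\sqrt x\le\varepsilon\sqrt V .$$

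If $W(m,t_0)<N-\varepsilon^2V$ for all $m$, then (4.3) and Lemma 4.2(b) exclude every solution with $|h|\le t_0/2$, and we are done. Otherwise choose $m_0$ with $W(m_0,t_0)=N-\varepsilon^2V$. The same argument shows that $S(m_0-a,t_0/2)$ contains no solution. It remains to find a solution with $\|\theta^*+h\|\le m_0-a$.

By (4.1), $\bar\ell m_0\ge N-2\varepsilon^2V$ and $\ell m_0\ge cN$. Hence
$$\frac{m_1}{m_0}\le\frac{N-V+\varepsilon^2V}{N-2\varepsilon^2V}\le1-\frac V{2N},\qquad a\le C\eta\,\frac VN\,m_0 .\tag{4.4}$$
Average the points $(m_0,t_0)$ and $(m_1,3\sqrt V)$ with weights $1-\varepsilon$ and $\varepsilon$. By concavity and (4.2),
$$W\Big(\big(1-\tfrac{\varepsilon V}{2N}\big)m_0,\ 4\varepsilon\sqrt V\Big)\ge N-\varepsilon^2V .$$
Multiply both arguments by $1+50\varepsilon^2V/N\le2$. Since $50\varepsilon^2=\varepsilon/4$, we get
$$W\Big(\big(1-\tfrac{\varepsilon V}{4N}\big)m_0,\ 8\varepsilon\sqrt V\Big)\ge N+48\varepsilon^2V .$$
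Now (4.3) and Lemma 4.2(a), with $t=9\varepsilon\sqrt V$, give a solution with
$$\|\theta^*+h\|\le\big(1-\tfrac{\varepsilon V}{4N}\big)m_0+a .$$
By (4.4), this is at most $m_0-a$ when $\eta$ is small. Thus $|\hat h|>t_0/2$, and $\min\{1,\mathcal E\}\ge\varepsilon^4V/(4N)$. ∎

## 5 Proofs of the results on covariance profiles

### 5.1 Deterministic estimates

By (3.1),
$$L(F)^r=\ell^r\sum_jw_j\Big(\frac{|P_Fa_j|}{|Ba_j|}\Big)^r.\tag{5.1}$$
The function $L$ is monotone under inclusion and subadditive over orthogonal sums. Put $F_0=\ker P$, a subspace of codimension $k_0\le\min\{4D,2N\}$.

**Lemma 5.1.**

- *(i) If $F$ has codimension $d$ and $\min\{d,\sqrt{dD}\}\le N/2$, then $L(F)\ge\ell/2$.*
- *(ii) If $H\subset F_0$, then $L(H)\le\sqrt2\,\ell\,\min\{1,\sqrt{D\dim H}/N\}^{1/\max\{r,2\}}$.*
- *(iii) Let $F\neq\{0\}$ have codimension $d$, and let $\eta\le1/4$. If $L(H)\le\eta L(F)$ for all $H\subset F$ with $\dim H\le N$, then $D\le2d+6\eta N$.*

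*Proof.* (i) Put $E=B(F^\perp)$. Then $|P_Fa_j|/|Ba_j|\ge\operatorname{dist}(b_j,E)$, and
$$\sum_jw_j\operatorname{dist}(b_j,E)^2=1-\operatorname{Tr}(KP_E)/N\ge1/2 .$$
These distances lie in $[0,1]$, so their $w$-average is at least $1/2$. Apply (5.1) and Jensen's inequality.

(ii) By (3.3), the numbers $\zeta_j=|P_Ha_j|^2/(2|Ba_j|^2)$ lie in $[0,1]$. Since $M\preceq2K$ on $F_0$,
$$N\sum_jw_j\zeta_j=\tfrac12\operatorname{Tr}(MP_H)\le\operatorname{Tr}(KP_H)\le\sqrt{D\dim H}.$$
Now use (5.1), with $\zeta_j^{r/2}\le\zeta_j$ if $r\ge2$ and with Jensen's inequality if $r\le2$.

(iii) The space $F$ is the orthogonal sum of $F\cap F_0$ and two subspaces of dimension at most $N$. By (ii), $L(F)\le\sqrt2\,\ell+2\eta L(F)$, so $L(F)\le3\ell$.

Let $E$ be spanned by $N$ leading eigenvectors of $K$. Each remaining eigenvalue is at most $\operatorname{Tr}(KP_E)/N$, so $D\le2\operatorname{Tr}(KP_E)$. Put $E'=E\cap B^{-1}F$ and $H=BE'\subset F$. Since $B$ is a contraction, $|P_{E'}b_j|\le|P_Ha_j|/|Ba_j|$. Hence
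$$\operatorname{Tr}(KP_E)\le d+N\sum_jw_j|P_{E'}b_j|\le d+NL(H)/\ell\le d+3\eta N .\qquad∎$$

*Proof of Corollary 2.2.* Theorem 2.1 with $x=\sqrt N$ shows that items 1 and 2 are equivalent. Parts (i) and (ii) with $F=F_0$ show that item 2 implies item 3. Part (iii) gives the converse. ∎

**Lemma 5.2.** *Let $\Sigma$ be block diagonal. For each block $I$ put $\omega_I=\sum_{j\in I}\Sigma_{jj}^{r/2}$ and $\kappa_I=\sum_{j\in I}\tau_j$. With $C_4=\max\{2,2^{r/2}\}$,*
$$C_4^{-1}\min\{1,\nu\omega_I\}\le\kappa_I\le\nu\omega_I,\qquad D\le\sum_I\min\{\kappa_I,\kappa_I^2\}.$$
*If $n>C_4N$ blocks satisfy $\omega_I\ge\omega>0$, then $\nu\le C_4N/(n\omega)$.*

*Proof.* The matrices $M$, $B$ and $K$ have the same block structure as $\Sigma$. The block of $K$ indexed by $I$ has trace $\kappa_I=\nu\sum_{j\in I}|Ba_j|^r$. This gives the bound on $D$, and $\kappa_I\le\nu\omega_I$ because $|a_j|^2=\Sigma_{jj}$. If $\kappa_I\le1/2$, the eigenvalues of $B^2$ on the block are at least $1/2$, so $\kappa_I\ge2^{-r/2}\nu\omega_I$. The last claim follows from $\sum_I\kappa_I=N$. ∎

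*Proof of (2.2).* For diagonal $\Sigma$, Lemma 5.2 gives $\tau_j\asymp\min\{1,\nu\sigma_j^{r/2}\}$.

For the lower bound, take $J=\{j:\nu\sigma_j^{r/2}>1\}$. Then $D\ge c|J|$. If $|J|\le N/2$, then $\sum_{j\notin J}\tau_j\ge N/2$, so also $D\ge cN^2/R_*(J)$.

For the upper bound, note that truncating a positive sequence from above does not increase the ratio $\sum\zeta_j^2/(\sum\zeta_j)^2$. This follows by differentiating in the truncation level. Hence $D\le|J|+CN^2/R_*(J)$ for every $J$. ∎

We also use the following consequence of the Schur–Horn theorem [Hor54]. As $S$ ranges over the symmetric $n\times n$ matrices with given eigenvalues $\mu_i\ge0$, the sum $\sum_jS_{jj}^{r/2}$ takes exactly the values between
$$\sum_i\mu_i^{r/2}\qquad\text{and}\qquad n^{1-r/2}\Big(\sum_i\mu_i\Big)^{r/2}.\tag{5.2}$$
The first endpoint is attained by a diagonal matrix, and the second by a matrix with constant diagonal. The first is the smaller one when $r\le2$, and the larger one when $r\ge2$.

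### 5.2 Proof of Theorem 2.3

By Corollary 2.2, a sequence is benign if and only if $D=o(N)$. Let $U_{\le i}$ be the span of the first $i$ eigenvectors of $\Sigma$, and let $U_{>i}$ be its orthogonal complement. Define
$$T^\pm(m)=\max/\min\Big\{\Big(\sum_{j>m}\sigma_j^{r/2}\Big)^{2/r},\ p^\gamma\sum_{j>m}\sigma_j\Big\},\qquad G^\pm=\max/\min\{N^{1+\gamma},\ p^\gamma N\}.$$
Then $\rho^\pm(\varepsilon)=T^\pm(m)/(\sigma_kG^\mp)$. Applying (5.2) to matrices of the form $\Sigma^{1/2}P_F\Sigma^{1/2}$ gives, in every basis,
$$T^-(m)\le L(U_{>m})^2\le T^+(m),\tag{5.3}$$
$$L(H)^2\le\sigma_kG^+\quad\text{if }H\subset U_{>k}\text{ and }\dim H\le N,\tag{5.4}$$
$$L(H)^2\ge c_\varepsilon\sigma_kG^-\quad\text{if }H\subset U_{\le k}\text{ and }\dim H\ge k/2.\tag{5.5}$$

*Step 1: necessity for some basis.* Suppose $D=o(N)$. Then $p/N\to\infty$, and $H=F_0\cap U_{\le k}$ eventually has dimension at least $k/2$. Lemma 5.1(ii) gives $L(H)=o(\ell)$. Since $mD=o(N^2)$, Lemma 5.1(i) gives $\ell\le2L(U_{>m})$ eventually. Therefore
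$$L(H)=o(L(U_{>m})).\tag{5.6}$$
By (5.3) and (5.5), $\rho^+(\varepsilon)\to\infty$.

*Step 2: sufficiency for every basis.* By (5.3) and (5.4), Lemma 5.1(iii) eventually applies with $F=U_{>k}$ and $\eta=\rho^-(\varepsilon)^{-1/2}$. Hence $\limsup D/N\le2\varepsilon$ for every $\varepsilon$.

*Step 3: necessity for every basis.* Fix $\varepsilon$. By Step 1 we may assume $p\ge4m$. In view of (5.6), it suffices to construct $\Sigma$ such that
$$L(U_{>m})^2\le CT^-(m),\qquad L(H)^2\ge c_\varepsilon\sigma_kG^+$$
for all $H\subset U_{\le k}$ with $\dim H\ge k/2$.

If $r\ge2$, put $\sigma_1,\dots,\sigma_m$ on the diagonal, and put the other eigenvalues in one block with constant diagonal. Then
$$L(U_{>m})^2=(p-m)^\gamma\sum_{j>m}\sigma_j\le2T^-(m).$$
Applying (5.2) with $n=k$ gives $L(H)^2\ge\sigma_kk^{1+\gamma}/2$, as required.

If $r<2$, form $k$ blocks of size $n=\lfloor p/(2k)\rfloor$. In block $i$, let the constant unit vector $f_i$ have eigenvalue $\sigma_i$. Complete these blocks with the $k(n-1)$ smallest eigenvalues, and put the remaining eigenvalues on the diagonal. Then
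$$L(U_{>m})^r\le\sum_{j>m}\sigma_j^{r/2}+p\,\sigma_{\lceil p/2\rceil}^{r/2}\le5\sum_{j>m}\sigma_j^{r/2},$$
$$L(H)^r=n^{1-r/2}\sum_{i\le k}\sigma_i^{r/2}|P_Hf_i|^r\ge n^{1-r/2}\sigma_k^{r/2}\dim H .$$
These are the two required bounds.

*Step 4: sufficiency for some basis.* The hypothesis forces $p/N\to\infty$, since the sums defining $\rho^+(\varepsilon)$ must eventually be nonempty for every $\varepsilon$. Fix a small $\varepsilon$, so that $n=m-k>C_4N$ for large $N$.

Put $\sigma_1,\dots,\sigma_k$ on the diagonal, and split $\{k+1,\dots,p\}$ into residue classes modulo $n$. Each class $I$ will form a block, and $|I|\asymp p/n$. For any nonincreasing nonnegative sequence $(\zeta_j)$,
$$\frac1n\sum_{j>m}\zeta_j\le\sum_{j\in I}\zeta_j\le2\zeta_k+\frac1n\sum_{j>m}\zeta_j .$$
Apply this to $\zeta_j=\sigma_j$ and to $\zeta_j=\sigma_j^{r/2}$. For every class, the larger endpoint in (5.2) is at least
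$$\omega:=c\,T^+(m)^{r/2}/n.$$
The smaller endpoint is at most
$$\frac{C\,T^-(m)^{r/2}+C_\varepsilon(\sigma_kG^-)^{r/2}}n\le\big(C'+C'_\varepsilon\,\rho^+(\varepsilon)^{-r/2}\big)\,\omega .$$
For large $N$ we can therefore choose the eigenbasis of each block so that $\omega\le\omega_I\le C''\omega$, with $C''$ independent of $\varepsilon$. Lemma 5.2 gives $\kappa_I\le CN/n$. Hence, for large $N$,
$$D\le k+CN^2/n\le C\varepsilon N.$$
Letting $\varepsilon\to0$ slowly produces a benign sequence. ∎

### 5.3 Proof of Theorem 2.4

Constants may now depend on $\alpha$. We may assume that $tN$ exceeds a large constant, since otherwise the probability bounds are trivial. By Theorem 2.1, it suffices to prove that $D+1\ge ctN$ in every basis and that $D\le CtN$ in one basis.

*Lower bound.* Put $d=\lceil4D\rceil$. We may assume $d\le N/2$. Let $m=\lfloor N^2/d\rfloor$, which is less than $p$ because $D\ge N^2/p$. Lemma 5.1(i) and (5.3) give $\ell^2\le4T^+(m)$. Choose a subspace $H\subset F_0\cap U_{\le2d}$ of dimension $d$.

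If $r\ge2$, then (5.2) and Lemma 5.1(ii) give
$$p^\gamma d\,\sigma_{2d}\le L(H)^2\le2\ell^2(d/N)^{2/r}\le C(N^2/d)^{2/r-\alpha}(d/N)^{2/r}.$$

If $r<2$, then $w_j\le1/N$ implies $M\succeq N^{1+\gamma}\ell^{-2}\Sigma$. Since $M\preceq I$ on $F_0$, testing on a unit vector of $H$ gives
$$N^{1+\gamma}\sigma_{2d}\le\ell^2\le Cp^\gamma(N^2/d)^{1-\alpha}.$$

Both inequalities rearrange to $(d/N)^{2\alpha-1}\ge c(N/p)^{|\gamma|}$, that is, $d\ge ctN$.

*Constructions.* Since $D\le N$, we may assume that $t$ is below a small constant; in particular $q\ne2$. Put $k=\lceil tN\rceil$ and $m=\lceil N/t\rceil>C_4N$. As $|\gamma|<2\alpha-1$, we also have $p\ge8m$.

If $r<2$, put $\sigma_1,\dots,\sigma_m$ on the diagonal. Split the other indices into residue classes modulo $m$, and make each class a block with constant diagonal. These $m$ blocks satisfy
$$\omega_I\asymp\omega:=(p/m)^{1-r/2}m^{-\alpha r/2}.$$
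By Lemma 5.2, $\nu\le Ct/\omega$, and they contribute at most $Cmt^2\le CtN$ to $D$. Moreover,
$$\nu k^{-\alpha r/2}\le Ct\Big(\frac mp\Big)^{1-r/2}\Big(\frac mk\Big)^{\alpha r/2}\le C\big[(N/p)^{\gamma}t^{1-2\alpha}\big]^{r/2}=C .$$
So the diagonal part contributes at most $k+C\sum_{j>k}(k/j)^{\alpha r}\le Ck$.

If $r>2$, put on the diagonal the eigenvalues with $j\le k$ or $m<j\le2m$. Put all the others in one block $I$ with constant diagonal. By Lemma 5.2, $\nu\le Ctm^{\alpha r/2}$, and the diagonal part contributes at most $k+Cmt^2\le CtN$ to $D$. The block $I$ has size at least $p/2$ and trace at most $Ck^{1-\alpha}$. Its contribution is therefore at most
$$\nu\omega_I\le Ck\,t\Big(\frac pk\Big)^{1-r/2}\Big(\frac mk\Big)^{\alpha r/2}\le Ck\big[(N/p)^{|\gamma|}t^{1-2\alpha}\big]^{r/2}=Ck .$$
In both cases $D\le CtN$. ∎
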